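# Anchor-MH: Sampling Nonlinear Posteriors with Approximate Operators in Quasi-Polynomially Many Exact Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a nonlinear forward operator are needed to sample a Bayesian posterior when a cheap linear approximation $\widetilde A$ is available. Let $\sigma^2$ be the noise variance and $\beta\ge\sigma^2$ a proximal parameter. Suppose that the Jacobian of the operator error is smaller than $(\widetilde A^\top\widetilde A+\beta I)^{1/2}$ by a polylogarithmic factor. We prove that, for data drawn from the model, $\exp((\beta/\sigma^2)\,\mathrm{polylog})$ evaluations suffice, plus a term logarithmic in $1/\sigma$. The posterior may have exponentially many modes, and no adjoints or determinants are used. For $\beta=\sigma^2$ the sampler runs in polynomial time. Taking $\widetilde A=0$ gives a quasi-polynomial bound for every Lipschitz operator at a fixed ratio of Lipschitz constant to noise. Lower bounds show that the exponent is optimal up to polylogarithmic factors, that no polynomial bound holds in general, and that worst-case data are exponentially hard.

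## 1 Introduction

This paper concerns Bayesian inversion of the model
$$y=A(x)+e,\qquad x\sim p,\qquad e\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where $A:\mathbb R^{d_x}\to\mathbb R^{d_y}$ is nonlinear and expensive. We want to sample $\pi(x\mid y)\propto p(x)\exp(-\|y-A(x)\|^2/2\sigma^2)$ with few evaluations of $A$, given free access to an approximation $\widetilde A$.

Latent-IMH and Proximal-IMH (Chen & Biros, 2026a,b) correct samples of an approximate posterior and use them as independence Metropolis–Hastings (IMH) proposals. The correction removes the noise level from their mixing bounds. These bounds require a linear $A$, and they are proved under a hypothesis that limits the relative operator error to order $d_x^{-1/2}$. Such a limit is natural for independent proposals. Their cost is exponential in a KL divergence (Chatterjee & Diaconis, 2018), which at fixed relative error grows linearly with the dimension.

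Other guarantees rest on convexity. Kutri & Scheichl (2026) analyze surrogate-based chains for strongly log-concave targets. Nickl & Wang (2024) and Wang (2026) treat nonlinear PDE models whose posteriors are log-concave near the truth. General smooth densities need exponentially many queries (He & Zhang, 2025), and so does learning a Lipschitz operator accurately (Kovachki et al., 2024). We know of no earlier published subexponential bound for sampling (1) with an arbitrary Lipschitz $A$.

We make three contributions.

❶ We give a sampler, Anchor-MH, that needs quasi-polynomially many evaluations for nonlinear, multimodal problems and retains the noise robustness of Proximal-IMH (Theorem 3.1).

❷ We prove that a nonlinear error of relative size $1/\mathrm{polylog}$ barely increases the posterior covariance for typical data (Theorem 3.3). In this regime sampling takes polynomial time.

❸ We prove lower bounds against all algorithms, including a nearly matching one (Section 4).

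## 2 Background

Proximal-IMH draws $\widetilde x$ from the posterior of $\widetilde A$ and proposes
$$x=\arg\min_x\ \|A(x)-\widetilde A\widetilde x\|^2+\beta\|x-\widetilde x\|^2,\tag{2}$$
with $\beta$ of order $\sigma^2$. We keep the proximal penalty, allow any $\beta\ge\sigma^2$, and replace minimization by sampling.

A *solve* is one evaluation of $A$. An algorithm knows $p$, $\sigma$, $\beta$ and $\widetilde A$, and receives $y$. Its *error* is $\mathbb E_y\,\mathrm{TV}(\text{law of its output},\pi(\cdot\mid y))$, with $y$ drawn from (1). This equals the total variation distance between the laws of $(y,\text{output})$ and $(y,x)$.

**Assumption 2.1.** The prior is $p\propto e^{-V}$, with $V\in C^2$, $\nabla V(0)=0$ and $I\preceq\nabla^2V\preceq\kappa I$. The operator $\widetilde A$ is linear. For some $\beta\ge\sigma^2$, the error $\Delta=A-\widetilde A$ satisfies
$$\|\Delta(x)-\Delta(x')\|^2\le\delta^2\big(\|\widetilde A(x-x')\|^2+\beta\|x-x'\|^2\big)\quad\text{for all }x,x'.\tag{3}$$

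Up to normalization, this is the prior class of Chen & Biros (2026b, Theorem 3.3). Condition (3) is a regularized tangential cone condition (Hanke et al., 1995). It places no bound on second derivatives, and $\Delta$ may be arbitrarily larger than the noise.

We write $r=\beta/\sigma^2$. The letters $c,C$ denote positive universal constants, and $g$ denotes a fresh standard Gaussian vector.

## 3 Anchored Proximal Metropolis–Hastings

The sampler first draws an *anchor*, a noisy copy $u=x+g/\sqrt r$ of the unknown. Given the anchor, the posterior is easy to sample, so all multimodality lies in the law of $u$ given $y$. We learn that law by simulation.

**Algorithm 1 (Anchor-MH).** Let $M=\widetilde A^\top\widetilde A+\beta I$, $\gamma=1-1/(2r)$ and $R=6\sqrt{r(d_x+d_y)}/\epsilon$.

0. *Window.* From $\hat x=0$, repeat $\hat x\gets M^{-1}\widetilde A^\top(y-\Delta(\hat x))$ a total of $\lceil\log_2(2+\|\widetilde A\|/\sigma)\rceil$ times. Draw $z\sim\mathcal N(\hat x,R^2\sigma^2M^{-1})$. Replace the prior by the density proportional to $p(x)\,\mathcal N(z;x,R^2\sigma^2M^{-1})$.
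1. *Pilot.* With a single $g$, set $y'=y+\sigma\sqrt{2r-1}\,g$ and $y''=y-\sigma g/\sqrt{2r-1}$. Draw independent samples $x_i$ from the posterior given $y'$.
2. *Anchor.* Simulate the pairs $(A(x_i)+\sigma g/\sqrt\gamma,\ x_i+g/\sqrt r)$ and fit a density to them. Draw $u$ from the fitted law of the second component, given that the first equals $y''$.
3. *Proximal correction.* Sample from the density proportional to
$$p(x)\exp\Big(-\frac{\|y-A(x)\|^2+\beta\|x-u\|^2}{2\sigma^2}\Big).$$

Steps 1 and 3 use the chain of Proposition 3.4. Step 2 selects from the list of Proposition 3.5. The pilot samples can be computed in parallel.

### 3.1 Number of Exact Solves

**Theorem 3.1.** *Let $0<\epsilon\le1/2$ and $\ell=\log(d_xd_y\kappa r/\epsilon)$. Suppose that Assumption 2.1 holds with $\delta\le c\,\ell^{-8}$.*

*(a) Anchor-MH has error at most $\epsilon$, and its number of solves is at most*
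$$\exp\!\Big(C\,\frac{\beta}{\sigma^2}\,\ell^4\Big)+C\log\Big(2+\frac{\|\widetilde A\|}{\sigma}\Big).$$

*(b) If $\beta=\sigma^2$, then Steps 1–2 and the penalty in Step 3 can be omitted. The first term becomes $(d_xd_y\kappa/\epsilon)^C$, and the remaining computation is also polynomial.*

Every Lipschitz operator satisfies (3) with $\widetilde A=0$ and $\beta$ large enough.

**Corollary 3.2.** *Let the prior be as in Assumption 2.1, and let $A/\sigma$ be any $\Lambda$-Lipschitz map. Put $\ell_0=\log(d_xd_y\kappa(1+\Lambda)/\epsilon)$. Then error $\epsilon$ is attained with $\exp(C(1+\Lambda^2)\ell_0^{20})$ solves.*

*Proof.* Take $\widetilde A=0$ and $r=C'(1+\Lambda^2)\ell_0^{16}$. For large $C'$ we have $\Lambda/\sqrt r\le c\ell^{-8}$. ∎

In latent variables, the corollary covers priors given by a Lipschitz generator with Gaussian input, such as a variational autoencoder.

### 3.2 Posterior Covariance under Operator Error

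Let $L$ exceed a large universal constant, and write $\|h\|_H^2=h^\top Hh$. Call the model
$$y=Bx+v(x)+\xi,\qquad\xi\sim\mathcal N(0,I),\qquad v(0)=0,$$
*regular* if:

- the prior is as in Assumption 2.1;
- both dimensions, $\kappa$ and $\|B\|$ are at most $e^L$;
- $\|v(x)-v(x')\|\le L^{-8}\|x-x'\|_H$, where $H=I+B^\top B$.

**Theorem 3.3.** *In a regular model, let $f$ have at most $2e^L$ components and be $1$-Lipschitz with respect to $\|\cdot\|_H$. Then*
$$\mathbb E\big(\|\mathrm{Cov}(f(x)\mid y)\|-1-1/L\big)_+\le e^{-L^3}.$$

For $v=0$, the Brascamp–Lieb inequality bounds this norm by $1$. For $v\neq0$, the log-likelihood changes by an amount that grows with the dimension, and log-concavity is lost.

*Proof sketch.* Replace $v$ by $sv$. The posterior variance, integrated along a path of increasingly informative observations, is a mutual information that is essentially independent of $s$. The part of this integral carried by fast Langevin modes is essentially analytic in $s$, on a disk of dimension-free radius. The two quantities agree for tiny $s$, so they nearly agree at $s=1$. Slow modes therefore carry almost no variance. Details are in Appendix A.2. ∎

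Using an integrated identity to force equality is the idea of the Maxwell construction in coding theory (Méasson et al., 2008). Continuation from a trivial regime is in the spirit of Barvinok (2016).

### 3.3 Sampling and Learning

**Proposition 3.4.** *In a regular model, an annealed random-walk Metropolis chain started from the prior attains error $e^{-L}$ in $e^{CL}$ steps.*

The route from covariance bounds to a weak Poincaré inequality and annealing follows Chen & Eldan (2022) and Huang et al. (2024). We anneal by adding noise to the data, as do Xun et al. (2025).

For Step 2, fix $n\le2e^L$ and $1\le r\le e^L$. For a random vector $X\in\mathbb R^n$ with law $\mu$, set
$$C_s(z)=\mathrm{Cov}(X\mid X+\sqrt s\,g=z),\qquad \mathrm{ex}_s(z)=\Big(\|C_s(z)\|-\big(1+\tfrac2L\big)\frac{2rs}{2r+s}\Big)_+.$$
Let $\mathcal M$ consist of the laws supported in the ball of radius $e^{3L}$ for which
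$$\int_{1/2}^\infty\mathbb E\,\mathrm{ex}_s(X+\sqrt s\,g)\,\frac{ds}{s^2}\le e^{-L^3/2}.\tag{4}$$

**Proposition 3.5.** *The family $\{\mu*\mathcal N(0,I):\mu\in\mathcal M\}$ contains an $e^{-L}$-net in total variation whose cardinality has logarithm at most $\exp(CrL^4)$.*

Theorem 3.3 will place the simulated law of Step 2 close to this family. We thus learn a distribution without ever approximating $A$ pointwise.

## 4 Lower Bounds

In this section the prior is $\mathcal N(0,I)$. Algorithms may be adaptive, randomized and computationally unbounded.

**Theorem 4.1.** *Let $d$ be sufficiently large, and let $P$ be an even integer with $C\le P\le d^{0.01}$. Set $d_x=d$, $d_y=2d^4$ and $\sigma=1$. There is a family of operators with $\mathrm{Lip}(A)^2\le CP\log P$ such that every algorithm making at most*
$$\exp(cP\log^2d)$$
*solves has error at least $0.9$ on some member. This holds even with free access to a nonlinear surrogate whose error is $d^{-1/25}$-Lipschitz.*

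For constant $P$, this rules out a polynomial bound in Corollary 3.2. The family meets the hypotheses of Theorem 3.1 with $\epsilon=1/2$, $\widetilde A=0$ and $r=CP\log^{17}d$. Hence the exponent $\beta/\sigma^2$ is optimal up to polylogarithmic factors.

**Proposition 4.2.** *Let $\delta\le1/2$ and $\delta^2d\ge C$. Over operators with $\mathrm{Lip}(A-\widetilde A)\le\delta$, each of the following tasks needs $e^{c\delta^2d}$ solves.*

*(a) With $\widetilde A=I_d$ and $\sigma=1$, sample within total variation $1/2$ at the datum $y=0$.*

*(b) With $\widetilde A=[I_d\ \,0]$, $d_x=d+1$ and $\sigma$ sufficiently small, attain error $1/2$.*

Part (a) shows that the average over $y$ is necessary. Part (b) explains the form of (3). The linear theory of Proximal-IMH multiplies the error by a regularized pseudoinverse on the left, and in (b) that quantity is at most $2\delta$. For nonlinear operators it does not suffice. Condition (3) puts the inverse on the right.

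## 5 Conclusion

For typical data, nonlinearity and multimodality do not force the number of exact solves to grow exponentially with the dimension. The worst-case exponent is governed by $\beta/\sigma^2$, where $\beta$ is the proximal regularization at which the approximate operator becomes accurate.

**Limitations.** Theorem 3.1(a) bounds solves only. Its density fit is an exhaustive search, and we claim efficient computation only in part (b). The guarantee assumes a well-specified model, and the output is approximate. The logarithmic exponents are not optimized. We do not know whether $\delta$ can be a universal constant.

## A Proofs of the Upper Bounds

### A.1 Preliminaries

Strong log-concavity gives $\mathbb E\|x\|^2\le d_x$ and $\mathbb P(\|x\|>\sqrt{d_x}+t)\le e^{-t^2/2}$. We use two closure properties of regular models.

**(R1)** Multiplying $B$ and $v$ by a number in $[0,1]$ preserves regularity.

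**(R2)** Condition on an additional linear observation $Sx+g$. The new prior potential has Hessian between $I+S^\top S$ and $\kappa(I+S^\top S)$. Center it at its mode, whiten by $I+S^\top S$, and shift the data so that $v(0)=0$. This does not increase $\kappa$ or $\|B\|$, and in the old coordinates it replaces $H$ by $H+S^\top S$. So the conditional model is regular whenever the size bounds hold and $v$ is $L^{-8}$-Lipschitz for $H+S^\top S$.

Let $W_t$ be a Brownian motion. Let a subscript $t$ denote conditioning on $Z_t=t\phi(x)+W_t$ and on the other data. The I-MMSE formula (Guo et al., 2005) and the variance identity of stochastic localization (Chen & Eldan, 2022) state that
$$\frac{d}{dt}I(x;Z_t\mid\text{other data})=\tfrac12\mathbb E\operatorname{Tr}\mathrm{Cov}_t(\phi),\qquad\frac d{dt}\mathbb E\,\mathrm{Var}_t(F)=-\mathbb E\|\mathrm{Cov}_t(F,\phi)\|^2.\tag{5}$$

### A.2 Proof of Theorem 3.3

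Assume $f(0)=0$, and set $\delta=L^{-8}$, $T=L^7$ and $\tau=e^{-L^5/800}$. For $s\in[-1,1]$ and $\lambda\in[0,\infty)^3$, consider the observation $Y=\Psi(x)+\zeta$, where $\zeta=(\zeta_1,\zeta_2,\zeta_3)$ is standard Gaussian and
$$\Psi(x)=\big(\sqrt{\lambda_1}\,(Bx+sv(x)),\ \sqrt{\lambda_2}\,s\delta f(x),\ \sqrt{\lambda_3}\,H^{1/2}x\big).$$
We work in $L^2$ of the law of $(x,\zeta)$, which depends on neither $s$ nor $\lambda$. Its norm is $\|\cdot\|_2$, and operators act on vectors componentwise. Let $Q=\mathbb E[\,\cdot\mid Y]$.

**Step 1: a conservation law.** Consider the path with three legs:

1. $(\lambda_1,0,0)$ for $\lambda_1\in[\tau,1]$;
2. $(1,\lambda_2,0)$ for $\lambda_2\in[\tau,1]$;
3. $(1,1,\lambda_3)$ for $\lambda_3\in[\tau,1/\tau]$.

On leg $j$, write $\zeta_\lambda=\zeta_j$ and $d\lambda=d\log\lambda_j$. The total length is at most $L^5$.

Since $\zeta_j=Y_j-\Psi_j(x)$, identity (5) gives $\partial I(x;Y)/\partial\log\lambda_j=\frac12\|\zeta_j-Q\zeta_j\|_2^2$. The omitted ranges $\lambda_j\in[0,\tau]$ contribute at most $e^{CL}\tau$ to the information.

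At the end of the path, $I(x;Y_3)$ does not depend on $s$. Moreover, $Y_3$ determines $x$ with mean squared $H$-error $d_x\tau$, so $I(x;Y_1,Y_2\mid Y_3)\le Cd_x\tau$. Hence there is a number $c_0$, independent of $s$ and of size at most $e^{CL}$, such that
$$\int\langle\zeta_\lambda,Q\zeta_\lambda\rangle\,d\lambda=c_0+O(e^{CL}\tau).\tag{6}$$

**Step 2: the Langevin operator.** Let $H_\lambda=I+\lambda_1B^\top B+\lambda_3H$. Let $\mathcal D$ be the closed operator $H_\lambda^{-1/2}\nabla_x$, with the derivative taken at fixed $Y$. It acts separately on each posterior, and $Q$ is the projection onto its kernel. In the coordinates $(x,\zeta)$,
$$\mathcal D=H_\lambda^{-1/2}\nabla_x-(J_0+sJ_1(x))^\top\nabla_\zeta,\qquad J_0+sJ_1=D\Psi\,H_\lambda^{-1/2}.$$
Here $\|J_0\|\le1$. Also $\|J_1\|\le2\delta$, because $\lambda_2\le\lambda_1$ and $\lambda_1H\preceq H_\lambda$ on the path.

Form the self-adjoint operator $\mathsf D=\begin{pmatrix}0&\mathcal D^*\\\mathcal D&0\end{pmatrix}$. Write $\mathsf D=\mathsf D_0+\mathsf V_0+s\mathsf V_1$, according to the three terms of $\mathcal D$. Below, *degree* means polynomial degree in $\zeta$.

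The operator $\mathsf D_0$ preserves degree. For complex $|s|\le2$, the operator $\mathsf V_0+s\mathsf V_1$ raises degree by at most one. It has norm at most $2\sqrt{j+1}$ on vectors of degree at most $j$, where $\mathsf V_1$ has norm at most $2\delta\sqrt{j+1}$. These are the usual bounds for the Gaussian gradient and divergence.

By the chain rule, the decomposition of $\mathsf D$ holds on polynomials in $\zeta$ with $C_c^\infty$ coefficients in $x$. These form a core for $\mathsf D_0$ in each degree, so it holds on all finite-degree vectors in the domain of $\mathsf D_0$.

**Step 3: analyticity.** Iterating Duhamel's formula around $e^{it\mathsf D_0}$ expands $e^{it\mathsf D}\zeta_\lambda$ in a Dyson series. Its $j$th term and its $j$th remainder have norm at most
$$\frac{(2|t|)^j\sqrt{(j+1)!}}{j!}\,\|\zeta_\lambda\|_2 .$$
Let $N=\lceil C(t^2+T)\rceil$, let $P_N$ project onto degree at most $N$, and put
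$$U_s(t)=\exp\big(it[\mathsf D_0+P_N(\mathsf V_0+s\mathsf V_1)P_N]\big).$$
The Dyson series of $U_s(t)\zeta_\lambda$ obeys the same bounds and has the same terms for $j<N$. Thus, for real $s$,
$$\|U_s(t)\zeta_\lambda-e^{it\mathsf D}\zeta_\lambda\|_2\le e^{-T}\|\zeta_\lambda\|_2.\tag{7}$$
The operator $U_s(t)$ is entire in $s$. The only non-self-adjoint part of its generator is $i(\operatorname{Im}s)P_N\mathsf V_1P_N$. Since $\delta T=1/L$, for $|s|\le2$ we get
$$\|U_s(t)\|\le e^{4\delta|t|\sqrt{N+1}}\le e^{1+t^2/4T}.\tag{8}$$

Let $a=1-1/(10L)$. For a standard normal $Z$, define
$$\chi(w)=\mathbb P(|w+Z/\sqrt T|\le a)=\int k(t)e^{itw}\,dt,\qquad k(t)=\frac{\sin at}{\pi t}e^{-t^2/2T}.$$
Then $\chi(0)\ge1-\tau$, $\chi\ge1/3$ on $[0,a]$, and $\chi\le\tau$ on $[1-1/(20L),\infty)$. Define
$$\mathcal A(s)=\iint k(t)\,\langle\zeta_\lambda,U_s(t)\zeta_\lambda\rangle\,dt\,d\lambda-c_0 .$$
By (8), $\mathcal A$ is analytic and bounded by $e^{CL}$ on $|s|<2$. Write $|\mathcal D|=(\mathcal D^*\mathcal D)^{1/2}$. Since $\chi$ is even, (6) and (7) give, for $s\in[-1,1]$,
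$$\mathcal A(s)=\int\big\langle\zeta_\lambda,(\chi(|\mathcal D|)-Q)\zeta_\lambda\big\rangle\,d\lambda+O(e^{CL}\tau).\tag{9}$$

**Step 4: tiny $s$.** Call $Y$ *typical* if $Y=\Psi(x^\circ)+\zeta^\circ$ for some $x^\circ,\zeta^\circ$ of norm at most $e^L$. This has probability at least $1-\tau^2$.

Fix a typical $Y$. Write the posterior as proportional to $e^{-W-U}$, where $W$ is its potential for $s=0$ at the same $Y$. Take derivatives in the variable $H_\lambda^{1/2}x$. Then $I\preceq\nabla^2W\preceq e^LI$ and $\|\nabla W(x^\circ)\|\le e^{CL}$. Strong convexity gives $\|x\|\le\|\nabla W(x)\|+e^{CL}$. Since $U$ involves only the first two channels,
$$\|\nabla U\|\le|s|e^{CL}(1+\|x\|)\le|s|e^{CL}(1+\|\nabla W\|).$$

Multiplication by the square root of the posterior turns $\mathcal D$ into $b+\nabla U/2$ on Lebesgue $L^2$, where $b=\nabla+\nabla W/2$. Integration by parts gives
$$\|b\phi\|^2=\|\nabla\phi\|^2+\tfrac14\|\phi\nabla W\|^2-\tfrac12\int\phi^2\operatorname{Tr}\nabla^2W .$$
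Hence $\|\phi\nabla U\|\le|s|e^{CL}(\|b\phi\|+\|\phi\|)$. For $\phi\perp e^{-W/2}$, Brascamp–Lieb gives $\|b\phi\|\ge\|\phi\|$.

So for $|s|\le s_0:=e^{-CL}$, with $C$ large, the min–max principle shows that the nonzero spectrum of $|\mathcal D|$ on this posterior lies above $1-1/(20L)$. Thus $\chi(|\mathcal D|)-Q$ has norm at most $\tau$ on typical posteriors, and at most $1$ on the others. By (9) and Cauchy–Schwarz,
$$|\mathcal A(s)|\le e^{CL}\tau\qquad\text{on }[-s_0,s_0].$$

**Step 5: continuation.** Apply Hadamard's three-circle theorem to $\mathcal A(s_0(w+1/w)/2)$ on $1\le|w|\le3/s_0$. The point $s=1$ corresponds to some $w\le2/s_0$, so
$$|\mathcal A(1)|\le e^{CL}\,\tau^{\log(3/2)/\log(3/s_0)}\le e^{-cL^4}.$$

Now set $s=1$, and let $\Pi$ be the spectral projection of $|\mathcal D|$ onto $(0,a]$. We have $\chi(|\mathcal D|)-Q\succeq\Pi/3-\tau$, so (9) gives $\int\|\Pi\zeta_\lambda\|_2^2\,d\lambda\le e^{-cL^4}$.

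Choose a point of the second leg with $\lambda_2\in[e^{-2L^3-1},e^{-2L^3}]$ and $\|\Pi\zeta_2\|_2^2\le e^{-cL^4}$. Since $\Pi$ annihilates functions of $Y$, we have $\Pi\zeta_2=-\sqrt{\lambda_2}\,\delta\,\Pi f$. Hence $\|\Pi f\|_2^2\le e^{-2L^3}$.

On this leg $H_\lambda=H$, so $\|\mathcal D\langle\theta,f\rangle\|\le1$ pointwise for every unit vector $\theta$. The spectral theorem on each posterior gives
$$\|\mathrm{Cov}(f\mid Y)\|\le a^{-2}+\mathbb E\big[\|\Pi f\|^2\mid Y\big],\qquad a^{-2}\le1+1/L.$$
Finally, $y=Y_1$ and
$$\mathrm{Cov}(f\mid y)=\mathbb E[\mathrm{Cov}(f\mid Y)\mid y]+\mathrm{Cov}(\mathbb E[f\mid Y]\mid y).$$
By (5), the last matrix has expected trace at most $\lambda_2\,\mathbb E\|f\|^4\le e^{CL-2L^3}$. ∎

### A.3 Proof of Proposition 3.4

**A weak Poincaré inequality.** Let $K$ be the Metropolis kernel for $\pi(\cdot\mid y)$ with proposal $x'=x+hH^{-1/2}g$, where $h\le1$. Let $\mathcal E$ be its Dirichlet form.

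Put $Z_t=tH^{1/2}x+W_t$ and
$$e_t(y)=\mathbb E\big[(\|\mathrm{Cov}_t(H^{1/2}x)\|-\tfrac2{1+t})_+\mid y\big].$$
Theorem 3.3 and (R2) give $\mathbb Ee_t\le e^{-L^3}$. For $|F|\le1$, let $a(t)=\mathbb E[\mathrm{Var}_tF\mid y]$. By (5) and Cauchy–Schwarz, $-a'\le2a/(1+t)+e_t$. Integrating,
$$a(0)\le4h^{-4}\Big(a(h^{-2})+\int_0^{h^{-2}}e_t\,dt\Big).$$

At $t=h^{-2}$, the point $H^{-1/2}Z_t/t$ is distributed as the proposal $x'$. Therefore
$$a(h^{-2})\le\mathbb E[(F(x)-F(x'))^2\mid y]\le4\mathcal E(F)+4b(y),$$
where $b(y)$ is the stationary probability that the Metropolis ratio is below $1/2$. The logarithm of that ratio has absolute value at most $he^{CL}(1+\|x\|+\|\xi\|+\|g\|)^2$. Markov's inequality for the sixth moment gives $\mathbb Eb\le h^6e^{CL}$. Thus, simultaneously for all $|F|\le1$,
$$\mathrm{Var}(F\mid y)\le16h^{-4}\mathcal E(F)+\rho(y),\qquad\mathbb E\rho\le\bar\rho:=e^{CL}h^2+4h^{-6}e^{-L^3}.\tag{10}$$

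**Annealing.** Write $\Phi(x)=Bx+v(x)$. Draw one $g$ and, for $\theta\in[0,\pi/2]$, set $y_\theta=y\sin\theta+g\cos\theta$. This is an observation of $\Phi\sin\theta$ with unit noise, and that model is regular by (R1). Let $\pi_\theta$ be its posterior, so that $\pi_0=p$.

Let $\theta_j=j\pi/(2J)$. At stage $j=1,\dots,J$, run $m$ steps of the lazy kernel $P_j=(I+K_j)/2$, where $K_j$ is the kernel above for $\pi_{\theta_j}$.

Up to a constant in $x$,
$$\partial_\theta\log\pi_\theta=\langle y\sin2\theta+g\cos2\theta,\Phi\rangle-\tfrac12\|\Phi\|^2\sin2\theta .$$
Its expected posterior variance is at most $e^{CL}$. Hence the Hellinger distances $\mathsf h_j=\|\sqrt{\pi_{\theta_j}}-\sqrt{\pi_{\theta_{j-1}}}\|_{L^2}$ satisfy $\mathbb E\mathsf h_j^2\le e^{CL}/J^2$.

Let $|F|\le1$ and $G=P_j^mF$. The spectral theorem gives $\mathcal E(G)\le1/m$. Apply the identity $\pi'-\pi=2\sqrt\pi(\sqrt{\pi'}-\sqrt\pi)+(\sqrt{\pi'}-\sqrt\pi)^2$ to $G-\pi_{\theta_j}G$ and use (10):
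$$|(\pi_{\theta_{j-1}}-\pi_{\theta_j})G|\le2\mathsf h_j\sqrt{16h^{-4}/m+\rho_j}+2\mathsf h_j^2 .$$
Telescoping over the stages bounds the error by $e^{CL}\big(\sqrt{h^{-4}/m+\bar\rho}+1/J\big)$. Choose $1/h$, and then $m$ and $J$, as large enough fixed powers of $e^L$. ∎

### A.4 Low-Order Moments

The next proof uses Appell polynomials, which Liu & Li (2022) applied to Poincaré measures. The combination of polynomial scores with Girsanov's theorem appears in Gatmiry et al. (2024).

**Lemma A.1.** *Let $\nu,\nu'$ be probability measures on the ball of radius $M\ge1$ in $\mathbb R^n$. Suppose that each satisfies $\mathrm{Var}\,\phi\le\mathbb E\|\nabla\phi\|^2/(16N)$ for smooth $\phi$. If their moments of order at most $2N$ differ by at most $\theta$, then*
$$\mathrm{TV}\big(\nu*\mathcal N(0,I),\nu'*\mathcal N(0,I)\big)^2\le9^{-N}M^2+(2nNM)^{CN}\theta .$$

*Proof.* Let $X\sim\nu$, $t\in(0,1]$, $w=\sqrt tX$ and $Y=w+\xi$. Suppose that $\psi(Y)\in L^2$ is orthogonal to all polynomials in $Y$ of degree less than $N$. Expand $\psi(w+\xi)=\sum_j\psi_j(w,\xi)$ by Hermite degree in $\xi$. The coefficients are smooth in $w$, and $\nabla_w\psi_j=\nabla_\xi\psi_{j+1}$.

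Fix $j<N$ and let $F=\psi_0+\dots+\psi_j$. The map $q\mapsto\mathbb E_wq(w+\cdot)$ is triangular on polynomials, with unit diagonal. So there is a polynomial $q$ of degree at most $j$ such that $F'=F-q(w+\xi)$ has zero $w$-mean for every $\xi$. Since $\nabla_wF'=\nabla_\xi F'+\nabla_\xi\psi_{j+1}$, the Poincaré inequality gives
$$\|F'\|_2\le\tfrac14\big(\|F'\|_2+\|\psi_{j+1}\|_2\big).$$
Also $\langle F,q(Y)\rangle=\langle\psi,q(Y)\rangle=0$. Therefore $\|\psi_j\|_2\le\|F\|_2\le\|F'\|_2\le\frac13\|\psi_{j+1}\|_2$, and so $\|\psi_0\|_2\le3^{-N}\|\psi\|_2$.

Let $m_t=\mathbb E[X\mid Y]$, and let $P_t$ be the least-squares predictor of $X$ among polynomial maps of degree less than $N$. Take $\psi=(m_t-P_t)_i$. Then $\|\psi\|_2^2=\mathbb E[X_i\psi_0]$, so $\|\psi\|_2\le3^{-N}\|X_i\|_2$. Hence $\mathbb E\|m_t-P_t\|^2\le9^{-N}M^2$. The same holds for the objects $m'_t,P'_t$ of $\nu'$.

Let $\mathcal R,\mathcal R'$ be the squared prediction risks under $\nu,\nu'$. For $P\in\{P_t,P_t'\}$, some point $w_0$ of the ball has $\mathbb E\|P(w_0+\xi)\|^2\le M^2$. This bounds the Hermite coefficients of $P$ about $w_0$ by $M$. So $x\mapsto\mathbb E\|x-P(\sqrt tx+\xi)\|^2$ is a polynomial of degree at most $2N$ whose absolute coefficients sum to at most $(2nNM)^{CN}$. Thus $|\mathcal R(P)-\mathcal R'(P)|\le\theta':=(2nNM)^{CN}\theta$, and
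$$\mathcal R'(P_t)\le\mathcal R(P_t)+\theta'\le\mathcal R(P'_t)+\theta'\le\mathcal R'(P'_t)+2\theta'.$$
It follows that both $\mathbb E\|m_t-P_t\|^2$ and $\mathbb E'\|m'_t-P_t\|^2$ are at most $e_0:=9^{-N}M^2+2\theta'$.

The processes $Z_t=tX+W_t$ under $\nu$ and $\nu'$ are diffusions with drifts $m_t$ and $m'_t$, evaluated at $Z_t/\sqrt t$. Let $b_t$ be the pointwise projection of $P_t$ onto the segment $[m_t,m_t']$. This drift is bounded, and it is at least as close as $P_t$ to both endpoints. By Girsanov's theorem and Pinsker's inequality, each process on $[0,1]$ is within $\sqrt{e_0}/2$ in total variation of the diffusion with drift $b_t$. Comparing the laws of $Z_1$ finishes the proof. ∎

### A.5 Proof of Proposition 3.5

Let $M=e^{3L}$, $\tau=e^{-L^3/2}$, $\mu\in\mathcal M$ and $\mu_s=\mu*\mathcal N(0,sI)$.

**Step 1: a transport map.** We use the reverse heat flow of Kim & Milman (2012). The equation $\dot z_s=-\frac12\nabla\log\mu_s(z_s)$ transports the laws $\mu_s$. Its vector field has Jacobian $(sI-C_s)/(2s^2)$.

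Choose $S$ so large that $\mathrm{TV}(\mu_S,\mathcal N(0,SI))\le\tau$. Start at $z_S=\sqrt S\,\omega$, with $\omega$ standard Gaussian, and let $G(\omega)=z_{1/2}$. The law of $G$ is within $\tau$ of $\mu_{1/2}$.

Call $\omega$ *good* if $\int_{1/2}^S\mathrm{ex}_s(z_s)s^{-2}ds\le1$ and $\|G(\omega)\|\le2M$. By (4), $\omega$ is good with probability at least $1-3\tau$.

If $\|z'-z\|\le s/(2ML)$, the conditional laws of $X$ at $z'$ and $z$ have density ratio at most $e^{1/L}$. Then $C_s(z')\preceq e^{1/L}C_s(z)$. So any trajectory $z'$ that stays this close to a good one on $[s,S]$ satisfies
$$\Big\|\frac{\partial z'_s}{\partial\omega}\Big\|\le\sqrt S\exp\int_s^S\frac{\|C_t(z'_t)\|-t}{2t^2}\,dt\le\sqrt{2r+s}\;e^{1+\frac2L\log(1+4r)}\le C\sqrt{r+s}.$$
Let $\rho_0=e^{-CL}$. By this bound and a continuity argument in $s$, all trajectories started within $\rho_0$ of a good point do stay that close. Hence $\|DG\|\le C\sqrt r$ and $\|G\|\le3M$ on the open $\rho_0$-neighborhood $\Omega$ of the good set. Put $\bar G=G\mathbf 1_\Omega$.

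**Step 2: conditional Poincaré inequalities.** Let $N=\lceil10L\rceil$ and $\eta=c/(rN)$. Write $\omega=\sqrt{1-\eta}\,\omega_0+\sqrt\eta\,w$ with independent standard Gaussians. Let $\nu_{\omega_0}$ be the law of $\bar G$ given $\omega_0$.

Outside a set of $\omega_0$ of probability $3\sqrt\tau$, the conditional probability that $\omega$ is not good is at most $\sqrt\tau$. Fix $\omega_0$ outside that set. Consider the Ornstein–Uhlenbeck operator in $w$ on $\{w:\omega\in\Omega\}$, with Dirichlet boundary conditions. Its spectrum is discrete, and its second eigenvalue is at least $1$ by min–max. The test function $(1-2\,\mathrm{dist}(\omega,\text{good set})/\rho_0)_+$ shows that its first eigenvalue satisfies $\lambda_0\le e^{CL}\sqrt\tau$.

Let $\psi\ge0$ be the normalized first eigenfunction. The Gaussian Poincaré inequality gives $1-(\mathbb E\psi)^2\le\lambda_0$. So weighting the law of $w$ by $\psi^2$ changes it by at most $\sqrt{\lambda_0}$ in total variation. For $\phi$ bounded with bounded gradient on the domain,
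$$\mathbb E\|\nabla(\phi\psi)\|^2-\lambda_0\,\mathbb E(\phi\psi)^2=\mathbb E\,\psi^2\|\nabla\phi\|^2 .$$
Hence the weighted law has Poincaré constant at most $1/(1-\lambda_0)\le2$. Pushing forward by $G$, we find that $\nu_{\omega_0}$ is within $\tau^{1/5}$ of a law on the ball of radius $3M$ with Poincaré constant at most $Cr\eta\le1/(32N)$.

**Step 3: counting.** Associate with $\mu$ the vector with entries
$$\mathbb E[\bar G(\omega)^\alpha h_{\alpha'}(\omega)],\qquad|\alpha|\le2N,\quad|\alpha'|\le D,$$
where $h_{\alpha'}$ are the orthonormal Hermite polynomials. Suppose that the vectors of two members of $\mathcal M$ are within Euclidean distance $\theta=e^{-C_1L^2}$.

Conditioning on $\omega_0$ multiplies Hermite coefficients of degree $j$ by $(1-\eta)^{j/2}$. So the squared differences of the conditional moments of order at most $2N$ have total expectation at most
$$\theta^2+4(n+1)^{2N}(3M)^{4N}e^{-\eta D}.$$
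This is at most $2\theta^2$ for $D=\lceil C_2rL^3\rceil$, with $C_2$ large in terms of $C_1$. Except with probability $2\theta$, all these moments then agree within $\sqrt\theta$.

Passing to the Poincaré laws of Step 2 changes each moment by at most $e^{CL^2}\tau^{1/5}\le\theta$. Apply Lemma A.1 after scaling by $\sqrt2$, with $C_1$ large. The two conditional laws, convolved with $\mathcal N(0,I/2)$, are then within $e^{-2L}$. Averaging over $\omega_0$ shows that the two laws $\mu*\mathcal N(0,I)$ are within $e^{-L}$.

The vectors have dimension at most $(n+1)^{2N+D}\le\exp(CrL^4)$ and norm at most $e^{CL^2}$. The volume bound for a maximal $\theta$-separated set gives the claim. ∎

### A.6 Proof of Theorem 3.1

Divide the data by $\sigma$, and write $B=\widetilde A/\sigma$, $v=\Delta/\sigma$ and $H_\beta=B^\top B+rI$. Take $L=C_3\ell$ with $C_3$ large, and choose $c$ so that $\delta\le L^{-8}$.

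**Window.** One iteration maps $\hat x-x$ to $H_\beta^{-1}\big(B^\top(v(x)-v(\hat x)+\xi)-rx\big)$. Its $H_\beta$-norm is at most
$$\delta\|\hat x-x\|_{H_\beta}+\|\xi\|+\sqrt r\|x\| .$$
At termination, $\|\hat x-x\|_{H_\beta}\le2\|\xi\|+4\sqrt r\|x\|$. So replacing $z$ by the independent observation $x+RH_\beta^{-1/2}g$ changes the law of $(x,y,z)$ by at most $\epsilon/2$.

Make this replacement, condition on $z$, and change coordinates as in (R2). Condition (3) persists, and now $\|B\|\le R\le e^L/2$ and $v(0)=0$.

If $r=1$, this model is regular, and Proposition 3.4 gives part (b). The initial draw from the strongly log-concave prior uses no solves and can be approximated in polynomial time (Dwivedi et al., 2019).

**Pilot.** Given $x$, the observations $y'$ and $y''$ are independent, with precisions $1/(2r)$ and $\gamma$. Also $y=y'/(2r)+\gamma y''$. By (3), the model for $y'/\sqrt{2r}$ is regular. Each pilot sample therefore costs $e^{CL}$ solves and has error at most $e^{-L}$.

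**Anchor.** Let $X=\big(\sqrt\gamma\,(Bx+v(x)),\ \sqrt r\,x\big)$ and $u=x+g/\sqrt r$. Then $(\sqrt\gamma\,y'',\sqrt r\,u)$ equals $X$ plus standard Gaussian noise independent of $(x,y')$. The map $x\mapsto X$ is $(1+\delta)$-Lipschitz for $H_X=\gamma B^\top B+rI$.

For $s\ge1/2$, condition on $y'$ and $X+\sqrt s\,g$. This amounts to one linear observation of $x$ and one observation of $Bx+v(x)$ with precision $1/(2r)+\gamma/s\le3$. By (3) and (R2), the resulting model is regular, with matrix
$$H_s=I+\frac{B^\top B}{2r}+\frac{H_X}s\succeq\Big(\frac1{2r}+\frac1s\Big)H_X .$$
Apply Theorem 3.3 to $X$ divided by $(1+\delta)\sqrt{2rs/(2r+s)}$. For the law of $X$ given $y'$, the integral in (4) has expectation at most $6re^{-L^3}$.

Restrict this law to the ball of radius $M=e^{3L}$, whose complement has probability at most $e^{-2L^3}$. Removing conditional mass $q$ in this way increases a covariance norm by at most $qM^2$. The law of $X+\sqrt sg$ gains a density factor of at most $2$ whenever the total removed mass is at most $1/2$. By Markov's inequality, except for a set of $y'$ of probability $e^{-L}$, the law of $X$ given $y'$ is within $e^{-L}$ of a member of $\mathcal M$.

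We use minimum-distance estimation (Devroye & Lugosi, 2001, Chapter 6). Given $m$ independent samples and a list of $J\ge2$ densities, it selects one whose expected total variation error is at most three times that of the best candidate, plus $C\sqrt{(\log J)/m}$.

Apply this, conditionally on $y'$, to the net of Proposition 3.5 with $m=\exp(CrL^4)$ simulated pairs. The fit is on average within $Ce^{-L}$ of the true law of $(y'',u)$ given $y'$. Drawing $u$ from the fitted conditional at most doubles this error in the law of $(y',y'',u)$.

**Proximal correction.** Given the true anchor $u$, the model for $y$ is regular, by (3) and (R2). Its posterior is the density in Step 3, which Proposition 3.4 samples with error $e^{-L}$.

The total error is at most $\epsilon/2+Ce^{-L}\le\epsilon$. Steps 1–3 use $\exp(CrL^4)$ solves. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1

A known block of the operator will narrow the truth down to a long list of nearly orthogonal candidates. A weak hidden block will select among them.

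**Construction.** Let $k=d^4$. On the unit sphere, put $\Phi_j(\theta)=k^{-1/2}\Gamma_j\theta^{\otimes j}$, where the $\Gamma_j$ are independent standard Gaussian $k\times d^j$ matrices. For $j\le d^{0.02}$, with probability $1-o(1)$,
$$\sup_{\theta,\theta'}\big|\langle\Phi_j(\theta),\Phi_j(\theta')\rangle-\langle\theta,\theta'\rangle^j\big|\le d^{-1.4},\qquad\|D\Phi_j\|^2\le2j.\tag{11}$$
To see this, note that the error is a trigonometric polynomial of degree at most $j$ along great circles. By Bernstein's derivative inequality, its supremum is at most twice its maximum over pairs from a $1/(4j)$-net. There are at most $(Cj)^{2d}$ pairs, and each fails with probability at most $e^{-cd^{1.2}}$. The same inequality in both arguments gives $\|D\Phi_j\|^2\le j+j^2d^{-1.4}$.

Let $s_1=C_1d\log P$ with $C_1$ large, and let $q_1=(16C_1)^{-1/P}$. We may assume $q_1\ge0.95$. Let $D$ be the largest even integer with $q_1^D\ge d^{-0.01}$, so that $D\asymp P\log d$. Fix $\Gamma_P$ satisfying (11). For $\theta=x/\|x\|$, and $s\le s_1$ chosen below, define
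$$A(x)=\min\{1,2\|x\|/\sqrt d\}\,\big(\sqrt s\,\Phi_P(\theta),\ d^{0.45}\,\Phi_D(\theta)\big).$$
Under (11), $\mathrm{Lip}(A)^2\le CP\log P$, and the second block is $d^{-1/25}$-Lipschitz. The first block is the free surrogate.

The cutoff equals one with prior probability $1-e^{-cd}$. We may therefore analyze the model on the sphere, with truth $\theta^*$ and data $(y_1,y_2)$.

**The first block.** Write $q=\langle\theta,\theta^*\rangle$. For a set $U$, let $Z(U)$ be the integral over $U$, with respect to the uniform probability measure, of
$$\exp\big(\sqrt s\langle y_1,\Phi_P(\theta)\rangle-s\|\Phi_P(\theta)\|^2/2\big).$$
The total integral $Z$ is the likelihood ratio of $y_1$ against pure noise, so $\mathbb P(Z\le e^{-t})\le e^{-t}$. By (11), $\mathbb E[Z(U)\mid\theta^*]\le e\int_Ue^{sq^P}d\theta$.

For $|q|\le q_1$ we have
$$sq^P\le\tfrac d4\log\tfrac1{1-q^2}.$$
Indeed, if $|q|\ge1-P^{-1/2}$, then $\frac d{16}\log P$ lies between the two sides. Otherwise, use $q^P\le q^2e^{-(P-2)/\sqrt P}$. The density of $q$ under the uniform measure is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. Hence
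$$\mathbb EZ(|q|\le q_1)\le C\sqrt d,\qquad\mathbb E\,\frac{Z(d^{-1/4}\le|q|\le q_1)}{Z}\le e^{-c\sqrt d}.\tag{12}$$

Let $R_s=\log\big(Z/Z(|q|>q_1)\big)$. Then $\mathbb ER_0\ge cd$.

The cap $\{q\ge1-1/(4P)\}$ has measure at least $e^{-Cd\log P}$, and $q^P\ge3/4$ on it. For $s=s_1$ and $C_1$ large, Jensen's inequality on this cap bounds $\log Z(|q|>q_1)$ below by a centered Gaussian variable of variance at most $4s_1$. With (12), this gives $\mathbb ER_{s_1}\le C\log d+2\sqrt{s_1}$. By continuity, we can choose $s$ such that
$$\mathbb ER_s=m:=d^{3/4}.$$

As a function of the noise, $R_s$ is $4\sqrt s$-Lipschitz. By (11), the exponent defining $Z$ has mean and covariance within $1$ of those of a rotation-invariant model. Gaussian interpolation shows that such a change moves an expected log-partition function by at most $2$. So $\mathbb E[R_s\mid\theta^*]$ varies by at most $C$, and
$$\mathbb P(|R_s-m|>m/2)\le e^{-c\sqrt d/\log d}.\tag{13}$$
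By (12) and (13), a draw from the posterior given $y_1$ has $|q|>d^{-1/4}$ with probability at most $e^{-d^{0.4}}$. Consequently
$$\mathbb E\,q^{2D}\le2d^{-D/2}.\tag{14}$$

**The full posterior finds the truth.** By (13), a list of $\lceil e^{2m}\rceil$ such draws contains a point with $|q|>q_1$, with probability $1-o(1)$. With the same probability, uniformly on the list,
$$\langle y_2,\Phi_D(\theta)\rangle=d^{0.45}q^D+O(\sqrt m).$$
Since $d^{0.45}q_1^D\ge d^{0.44}\gg\sqrt m$ and $0.9^D=o(q_1^D)$, the maximizer has $|q|\ge0.9$.

Given $y$ and $A$, a full posterior draw is exchangeable with $\theta^*$. It therefore also has overlap at least $0.9$ in absolute value with the maximizer. Hence it satisfies $|q|\ge2(0.9)^2-1>0.6$ with probability $1-o(1)$.

**An algorithm does not.** Fix the algorithm's randomness, count its output as a last query, and let the number of queries be $n\le d^{D/10}$. Orthonormalize the queried tensors $\theta_i^{\otimes D}$ to $e_1,\dots,e_n$, adding arbitrary new directions for dependent queries. Reveal $G_i=\Gamma_De_i$. Put $a_i=\langle e_i,\theta^{*\otimes D}\rangle$, $b=\sum_ia_i^2$ and $\mu^2=d^{0.9}/k$.

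In a null experiment, let $y_2\sim\mathcal N(0,(1+\mu^2)I)$ be independent of everything else. The $G_i$ are then independent standard Gaussians, and the $e_i$ are independent of $\theta^*$ given $y_1$.

The conditional second-moment matrix of $\theta^{*\otimes D}$ given $y_1$ has expected squared Frobenius norm $\mathbb Eq^{2D}$. By (14), in the null experiment
$$\mathbb Eb\le n\sqrt{\mathbb Eq^{2D}}\le2d^{-0.15D}.$$
The output satisfies $q^{2D}\le b$, so it has $|q|\ge0.6$ with null probability $o(1)$.

The likelihood ratio of $(\theta^*,y_1,y_2,G_1,\dots,G_n)$ between the true and null experiments is
$$\frac{\mathcal N\big(y_2;\ \mu\sum_ia_iG_i,\ (1+\mu^2(1-b))I\big)}{\mathcal N\big(y_2;\ 0,\ (1+\mu^2)I\big)}.$$
With null probability $1-o(1)$, we have $b\le d^{-0.14D}$, $\|\sum_ia_iG_i\|^2\le d^{5-0.04D}$ and $\|y_2\|\le2d^2$. Since $D\to\infty$, the ratio tends to one in probability. The two experiments are therefore within $o(1)$ in total variation.

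The algorithm's error, averaged over $\Gamma_D$, is thus $1-o(1)$. Some $\Gamma_D$ satisfying (11) gives error at least $0.9$. ∎

### B.2 Proof of Proposition 4.2

**(a)** For a uniformly random unit vector $e$, let $t=\langle e,x\rangle/\|x\|$ and
$$A(x)=x\big(1-\tfrac\delta2(t-\delta/32)_+\big).$$
The operator error is $\delta$-Lipschitz and vanishes outside the cone $t>\delta/32$. That cone has spherical measure at most $e^{-c\delta^2d}$.

At $y=0$, integrate out the radius. Relative to directions outside the cone, a direction has posterior weight at least $\exp(d\delta(t-\delta/32)_+/8)$. The cap $t\ge\delta/8$ has measure at least $e^{-\delta^2d/100}$ and weight at least $e^{3\delta^2d/256}$. So the posterior puts mass at least $0.9$ on the cone.

All answers agree with $\widetilde A$ until a query enters the cone. An algorithm with $n$ solves therefore outputs a point of the cone with probability at most $(n+1)e^{-c\delta^2d}$.

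**(b)** Write $x=(a,b)\in\mathbb R^d\times\mathbb R$. Choose $J=\lfloor e^{c\delta^2d}\rfloor$ codewords in $\{\pm1\}^d$ with pairwise inner products at most $d/2$. Assign them by a uniformly random permutation to $J$ intervals of equal Gaussian mass.

On each interval, let $w(b)$ equal the assigned codeword, tapered to zero at the endpoints. Use the same Lipschitz taper in quantile coordinates on all intervals, affecting total mass $0.001$. Define
$$A_i(x)=a_i+\frac\delta{2\lambda}\,w_i(b)\sin(\lambda a_i),\qquad\sigma\le\lambda^{-2}.$$
For large $\lambda$, the operator error is $\delta$-Lipschitz.

Given an untapered $b$, the variables $\cos(\lambda y_i)$ are independent. As $\lambda\to\infty$, their means tend to $-w_i(b)J_1(\delta/2)$, where the Bessel function satisfies $J_1(\delta/2)\ge\delta/6$. By Hoeffding's inequality, correlation with the codewords identifies the interval of $b$ with probability at least $0.99$. A posterior draw therefore lies in that interval with probability at least $0.98$.

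The data and the true codeword are jointly independent of the permutation, and a solve reveals the codeword of at most one interval. An algorithm with $n$ solves thus outputs a point of the correct interval with probability at most $(n+1)/J$. ∎
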